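# CONDITIONAL EXPECTATION AND LATIN HYPERCUBE SAMPLING WITH A RANDOM NUMBER OF INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We extend the dominance theorem of Avramidis and Wilson (1993) to square-integrable vector responses of simulations that decide, as they run, which input stream to read and when to stop. We study two forms of Latin hypercube sampling. The sequential form uses finitely many streams, each with finite expected use and length proportional to the sample size. It obeys a central limit theorem for every square-integrable response if and only if the number of inputs per replication has a finite second moment. The staged form is unbiased and obeys such a theorem with countably many streams and no condition on the number of inputs.

We then combine conditional expectation with either form, assuming for the sequential form the moment condition and stream lengths matched to expected use. The combination asymptotically dominates conditional expectation alone, and it dominates the control-variate strategies when the conditioned controls are additive. It dominates Latin hypercube sampling alone, for all responses, exactly when conditioning preserves additivity.

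## 1 INTRODUCTION

Proposition 5 of Avramidis and Wilson (1993) ranks five estimators. It states that conditional expectation (CE) followed by Latin hypercube sampling (LHS) is asymptotically at least as efficient as LHS, CE, control variates (CV), and CE followed by CV. The response must be a bounded scalar function of a fixed number of inputs, and the controls must be separable and satisfy two nondegeneracy conditions. The authors ask for extensions to unbounded responses, multiple responses, infinitely many inputs, and single steady-state runs. Avramidis and Wilson (1996) is the journal treatment of their strategies.

For a fixed number of inputs the theory is well developed. Stein (1987) found the asymptotic variance of LHS. Owen (1992) proved a central limit theorem (CLT) for bounded responses, and Loh (1996) treated vector responses with third moments. Given the variance bound of Owen (1997), the passage to second moments is routine, and we do not count it as a contribution. Szechtman (2006) presents the Hilbert-space view used below, and Dong and Nakayama (2017) combine CE with LHS for quantiles.

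A random number of inputs raises a different problem. One can give each potential input its own LHS coordinate, as in Owen (1998), but dominance over the natural controls then fails (Example 2). Another approach feeds a shuffled, balanced list of numbers to one long run (Saliby 1990, Liao 1998); Tribble and Owen (2008) proved consistency of Liao's method for finite-state chains. A third approach stratifies dynamically or across parallel copies of the model (Ross and Lin 2001; L'Ecuyer, Lécot, and Tuffin 2008). Our two schemes descend from the last two approaches. What we add is the limit theory for arbitrary adaptive reading rules, the exact moment condition for the sequential scheme, and the resulting comparisons. We have not found these results in the literature.

Section 2 sets up the model. Section 3 defines the two schemes and states their CLTs. Section 4 gives the dominance theorem, Section 5 applies it to a queue, and Section 6 concludes. The CLTs are proved in the Appendix.

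## 2 NOTATION AND BACKGROUND

A replication reads numbers $u_1,u_2,\dots$ in $(0,1)$. Before step $t$ it computes a Borel function
$$J_t=J_t(u_1,\dots,u_{t-1})\in\{0,1,2,\dots\}.$$
If $J_t=j\ge1$, it takes $u_t$ from *stream* $j$. If $J_t=0$, it stops, and all later $J$'s are $0$. We assume $J_1\ne0$ and call $(J_t)$ the *reading rule*. Put
$$N_j=\#\{t:J_t=j\},\qquad \tau=\sum_{j\ge1}N_j\le\infty .$$
The *record* of the replication is $\omega=(u_t:t\le\tau)$, and a *response* is a Borel function of the record.

In direct simulation the $u_t$ are independent and uniform. The symbols $P$, $E$ and the $L^2$ norm $\|\cdot\|$ of a response refer to this law, and $m_j=E[N_j]$. We wish to estimate $\theta=E[Y]$ for a square-integrable vector response $Y$. The setting of Avramidis and Wilson is the *fixed rule*: $J_t=t$ for $t\le d$, and $J_{d+1}=0$.

EXAMPLE 1. A replication is a busy cycle of a single-server queue. Each customer reads a service time from stream 1 and then the next interarrival time from stream 2, both generated by inversion. If the cycle contains $T$ customers, then $N_1=N_2=T$. ■

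An estimator has *asymptotic covariance* $\Sigma$ if $\sqrt n(\hat\theta-\theta)\Rightarrow N(0,\Sigma)$. We say that $\hat\theta_1$ *asymptotically dominates* $\hat\theta_2$ if $\Sigma_1\preceq\Sigma_2$, that is, if $\Sigma_2-\Sigma_1$ is positive semidefinite.

### 2.1 Conditional Expectation and Control Variates

Let $X$ be a function of the record, and let $C$ be a square-integrable vector of controls with known mean $\mu_C$. Put $Z=E[Y|X]$ and $D=E[C|X]$.

The estimator $\hat\theta_{\rm CE}$ averages $Z$ over $n$ independent replications. The estimator $\hat\theta_{\rm CV}$ adjusts the average of $Y$ by sample regression on $C$, and $\hat\theta_{\rm CE+CV}$ does the same with $(Z,D)$. Linearly redundant controls are discarded. The sample coefficients converge to the least-squares matrices $B_C$ and $B_D$, so Slutsky's theorem gives (compare Nelson 1990)
$$\Sigma_{\rm CE}=\operatorname{Cov}(Z),\quad \Sigma_{\rm CV}=\operatorname{Cov}(Y-B_CC),\quad \Sigma_{\rm CE+CV}=\operatorname{Cov}(Z-B_DD).\tag1$$

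### 2.2 Additive Responses

For $\phi\in L^2(0,1)$ with $\int\phi=0$, define
$$S_{t,j}(\phi)=1\{J_t=j\}\,\phi(u_t),\qquad S_j(\phi)=\sum_tS_{t,j}(\phi),$$
the latter when $m_j<\infty$. Terms with different $(t,j)$ are orthogonal, so
$$E[S_j(\phi)S_{j'}(\psi)]=1\{j=j'\}\,m_j\int\phi\psi.\tag2$$

Let $\mathcal A$ be the closed span of all the $S_j(\phi)$, and let $\mathcal A^*\supseteq\mathcal A$ be the closed span of all the $S_{t,j}(\phi)$. We write $\Pi$ and $\Pi^*$ for the orthogonal projections onto these spaces, and $\Pi_j$ for the projection onto $\{S_j(\phi)\}$. Projections act componentwise on vectors.

Under the fixed rule, both spaces consist of the centered separable functions. In Example 1, $\mathcal A$ contains the sum of the centered service times in a cycle, a control of the kind studied by Wilson and Pritsker (1984).

### 2.3 Latin Hypercube Sampling

The *$k$-strata* are the intervals $((x-1)/k,x/k]$, $x=1,\dots,k$. A *Latin column* of length $k$ consists of one independent uniform point from each stratum, listed in uniformly random order. Ordinary LHS uses one independent column of length $n$ per coordinate (McKay, Beckman, and Conover 1979).

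EXAMPLE 2. Read $u_1$ from stream 1, and read $u_2$ from stream 2 only if $u_1\le p$, where $0<p<1$. Let $Y=S_2(\phi)$ with $\int\phi^2=1$. The control $C=Y$ gives variance zero. Ordinary two-dimensional LHS removes only the main effect $p\phi(u_2)$ and leaves asymptotic variance $p(1-p)$. ■

## 3 INTEGRATED STRATEGIES FOR VARIANCE REDUCTION

### 3.1 Sequential Latin Hypercube Sampling

In this subsection only streams $1,\dots,d$ are used, and $0<m_j<\infty$. Let stream $j$ be an independent Latin column $U_j^{(1)},\dots,U_j^{(k_j)}$, where
$$k_j/n\to m_j/\alpha_j,\qquad 0<\alpha_j\le1,\qquad \max_j\alpha_j=1.\tag3$$
Thus $\alpha_j$ is the fraction of stream $j$ that we expect to use, and the last condition only fixes the scale of $n$. The lengths are *matched* if every $\alpha_j=1$.

Run replications one after another, each taking the next unread entries. Stop at the first request to an exhausted stream. Let $M$ be the number of completed replications, and let $\hat\theta_{\rm LH}$ be the average of their responses (zero if $M=0$).

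**PROPOSITION 1.** *Suppose that only streams $1,\dots,d$ are used, that $0<m_j<\infty$, and that (3) holds. The following are equivalent.*

*(a) $E[\tau^2]<\infty$.*

*(b) For every square-integrable vector response $Y$,*
$$\sqrt n(\hat\theta_{\rm LH}-\theta)\Rightarrow N\Big(0,\ \operatorname{Cov}(Y)-\sum_{j=1}^d\alpha_j\operatorname{Cov}(\Pi_jY)\Big).$$

*(c) For every square-integrable scalar response, $\sqrt n(\hat\theta_{\rm LH}-\theta)$ is bounded in probability.*

*When these hold, $M/n\to1$ in probability.*

With matched lengths, the covariance in (b) is $\operatorname{Cov}(Y-\Pi Y)$. Matching requires no knowledge of the $m_j$ when they are equal, as in Example 1. Otherwise they can be estimated from an independent pilot sample whose size tends to infinity and is $o(n)$. The proposition then applies conditionally on the pilot, along subsequences on which the estimates converge almost surely.

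### 3.2 Staged Latin Hypercube Sampling

Now let the reading rule be arbitrary. Advance $n$ replications together. At stage $t$, for each $j\ge1$, collect the replications with $J_t=j$. If there are $K$ of them, give them the entries of a fresh Latin column of length $K$. Let $\hat\theta^*_{\rm LH}$ be the average of the $n$ responses. When $\tau=\infty$, this estimator is of course an idealization.

**PROPOSITION 2.** *For every reading rule and every square-integrable vector response $Y$, the estimator $\hat\theta^*_{\rm LH}$ is unbiased, and*
$$\operatorname{Cov}(\hat\theta^*_{\rm LH})\preceq 2\operatorname{Cov}(Y)/n\quad\text{for all }n.\tag4$$
*It has asymptotic covariance $\operatorname{Cov}(Y-\Pi^*Y)$, which is also the limit of $n\operatorname{Cov}(\hat\theta^*_{\rm LH})$.*

The constant in (4) is attained for every even $n$. Take two steps, with $J_2=\lceil nu_1/2\rceil$ and $Y=(-1)^{\lceil nu_1\rceil}\operatorname{sign}(u_2-\tfrac12)$. The replications then form $n/2$ pairs, each pair has a common response $\pm1$, and these signs are independent.

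Since $\mathcal A\subseteq\mathcal A^*$, staging asymptotically dominates the sequential scheme whenever Proposition 1(b) applies. Its price is that $n$ model states must be stored at once. Under the fixed rule, with $k_j=n$, both schemes are ordinary LHS.

## 4 SOME ASYMPTOTIC COMPARISONS

Consider either of two settings.

- **Sequential.** The assumptions of Proposition 1 hold, $E[\tau^2]<\infty$, and the lengths are matched. Put $\mathcal B=\mathcal A$.
- **Staged.** The reading rule is arbitrary. Put $\mathcal B=\mathcal A^*$.

In this section $\hat\theta_{\rm LH}$ and $\hat\theta_{\rm CE+LH}$ denote the chosen scheme applied to $Y$ and to $Z$. We call $X$ *compatible* if $E[A|X]\in\mathcal B$ for every $A\in\mathcal B$.

**PROPOSITION 3.** *In either setting, let $Y$ and $C$ be square-integrable vector responses, and let $X$ be any function of the record.*

*(a) $\hat\theta_{\rm CE+LH}$ asymptotically dominates $\hat\theta_{\rm CE}$.*

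*(b) If the components of $D-\mu_C$ lie in $\mathcal B$, then $\hat\theta_{\rm CE+LH}$ asymptotically dominates $\hat\theta_{\rm CE+CV}$ and $\hat\theta_{\rm CV}$.*

*(c) $\hat\theta_{\rm CE+LH}$ asymptotically dominates $\hat\theta_{\rm LH}$ for every square-integrable $Y$ if and only if $X$ is compatible.*

*In particular, all four comparisons hold if $X$ is compatible and the components of $C-\mu_C$ lie in $\mathcal B$.*

*Proof.* Let $\Pi_{\mathcal B}$ be the projection onto $\mathcal B$. By Propositions 1 and 2, every vector $A$ with components in $\mathcal B$ satisfies
$$\Sigma_{\rm CE+LH}=\operatorname{Cov}(Z-\Pi_{\mathcal B}Z)\preceq\operatorname{Cov}(Z-A).$$
Taking $A=0$ gives (a). Taking $A=B_D(D-\mu_C)$ and using (1) gives
$$\Sigma_{\rm CE+LH}\preceq\Sigma_{\rm CE+CV}\preceq\operatorname{Cov}(Z-B_CD)=\operatorname{Cov}\big(E[Y-B_CC|X]\big)\preceq\Sigma_{\rm CV},$$
which is (b).

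If $X$ is compatible, take $A=E[\Pi_{\mathcal B}Y|X]$. Then $Z-A=E[Y-\Pi_{\mathcal B}Y|X]$, whose covariance is at most $\Sigma_{\rm LH}$. Conversely, if $Y\in\mathcal B$ then $\Sigma_{\rm LH}=0$, and dominance forces $E[Y|X]\in\mathcal B$. ■

Here is a sufficient condition for compatibility. Suppose that $X=(J_t,\kappa_{J_t}(u_t))_{t\le\tau}$ for Borel functions $\kappa_j$, and that each $J_t$ is determined by the earlier entries of $X$. Given $X$, the number $u_t$ has the law of a uniform $U$ given $\kappa_{J_t}(U)$. Hence $E[S_{t,j}(\phi)|X]=S_{t,j}(E[\phi|\kappa_j])$, and both $\mathcal A$ and $\mathcal A^*$ are preserved. In particular, one may integrate out any streams that do not affect the reading rule.

Under the fixed rule, conditions (13) and (14) of Avramidis and Wilson (1993) make $D$ separable. Parts (a) and (b) therefore contain three of their four comparisons, without boundedness or the two nondegeneracy conditions. Part (c) contains the fourth when the input variates are independent and generated by inversion, as in their application. For general sampling plans, the fourth comparison as printed in 1993 needs an additional hypothesis.

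EXAMPLE 3. Let $V_1=u_1$, $V_2=\max(u_1,u_2)$, $V_3=u_3$, and $V_4=u_4$. Take $Y=V_1$, $C=V_3+V_4$, and $X=(V_2,V_3)$. The hypotheses of their Proposition 5 hold, and $\Sigma_{\rm LH}=0$. However, $Z=\frac34\max(u_1,u_2)$, so $\Sigma_{\rm CE+LH}=\frac9{16}(\frac1{18}-\frac2{45})=\frac1{160}$. ■

## 5 AN APPLICATION

### 5.1 Regenerative Simulation

Let a replication be a regeneration cycle with reward $R$ and duration $T>0$, both square-integrable. Sequential LHS is then a single run of the system. The steady-state mean $\beta=E[R]/E[T]$ is estimated by applying any of our estimators to $(R,T)$ and taking the ratio.

By the delta method, the asymptotic variance is that of the scalar response $r=R-\beta T$, divided by $E[T]^2$. The comparisons of Proposition 3 therefore carry over to the ratio estimators, under the same hypotheses.

### 5.2 Exact Variance Ratios

EXAMPLE 1 (CONTINUED). Let the service times $S$ and interarrival times $A$ be exponential with rates $1$ and $\rho<1$, and put $\eta=1-\rho$. Let $R$ be the total waiting time in a cycle, so that $\beta=\rho/\eta$. All moments of $R$ and $T$ are finite. We use sequential LHS with $k_1=k_2=k$ and no conditioning, and we scale errors by $\sqrt k$.

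Put $h(x)=\frac\beta2(x^2+2x/\rho)$. Then $E\,h((y-A)^+)=\beta y^2/2$ for $y\ge0$, and hence
$$h(x)-E\,h((x+S-A)^+)=x-\beta .$$
So $r$ is the sum over the cycle of the martingale differences of $h$ along the waiting-time chain. Let $W$ be the stationary waiting time, with $P(W>x)=\rho e^{-\eta x}$. The regenerative formula gives the known value (Daley 1968)
$$\sigma^2_{\rm direct}=2\operatorname{Cov}(W,h(W))-\operatorname{Var}(W)=\rho(2+5\rho-4\rho^2+\rho^3)/\eta^4.$$

The same formula shows that $\Pi_1r$ and $\Pi_2r$ are the cycle sums of the centered versions of
$$E[h((W+S-A)^+)|S]=\tfrac\beta2(S^2+2\beta S)+\text{const},\qquad E[h((W+S-A)^+)|A]=e^{-\eta A}/\eta^3 .$$
LHS removes the variances of these two functions. CV, with centered sums of service and interarrival times as controls, removes only their linear parts. The results are
$$\sigma^2_{\rm CV}=\frac{2\rho}{\eta^4},\qquad \sigma^2_{\rm LH}=\frac{\rho}{\eta^4}\Big(2-\frac{1-\rho^2(2-\rho)^2}{2-\rho}\Big).\quad■$$

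Table 1: Asymptotic variance ratios $\sigma^2_{\rm direct}/\sigma^2$.

| Estimator | $\rho=0.2$ | $\rho=0.5$ | $\rho=0.8$ |
|---|---|---|---|
| CV | 1.42 | 1.81 | 1.98 |
| Sequential LHS | 1.88 | 2.12 | 2.04 |

## 6 CONCLUSIONS AND RECOMMENDATIONS

With additive controls and compatible conditioning, the advantage of combining CE with LHS survives unbounded responses, multiple responses, and adaptive reading of inputs. In a single run with finitely many streams, root-$n$ accuracy for all square-integrable responses holds exactly when $E[\tau^2]<\infty$. When that condition is in doubt and memory permits, the staged scheme should be used.

The sequential estimator is generally biased at finite $n$, and our steady-state results require regeneration cycles determined by the inputs. We make no comparison with antithetic variates. Sequential schemes with coarser strata may tolerate heavier tails of $\tau$ and deserve study.

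## APPENDIX: PROOFS OF PROPOSITIONS 1 AND 2

### A.1 Preliminaries

We use three published results.

RESULT 1 (Hoeffding 1951). *Let $(c_{ix})$ be $K\times K$ arrays with uniformly bounded entries and zero row and column sums, and let $\pi$ be a uniform random permutation. Then $\sum_ic_{i\pi(i)}$ has mean zero and variance $(K-1)^{-1}\sum_{i,x}c_{ix}^2$. If this variance tends to infinity, the standardized sum converges in distribution to $N(0,1)$.*

RESULT 2 (Hall and Heyde 1980, Corollary 3.1 and the remarks following it). *Suppose the entries of a martingale difference array are bounded by constants tending to zero, and the row sums of conditional variances converge in probability to a constant $\sigma^2$. Then the row sums converge in distribution to $N(0,\sigma^2)$.*

RESULT 3 (Rudin 1991, Theorem 2.6). *A pointwise bounded family of continuous linear maps from a Banach space into a topological vector space is equicontinuous.*

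By linearity and the Cramér–Wold device, it suffices to treat a scalar response $r$ with $E[r]=0$.

Let $\varphi(u)=(\sqrt2\cos(\pi gu))_{g=1}^{\ell}$. This vector is bounded and Lipschitz, with $\int\varphi=0$ and $\int\varphi\varphi^{\mathsf T}=I$. Call $r$ *elementary* if, for some $\ell$,
$$r=\sum_t a_t\cdot\varphi(u_t),\tag5$$
where each $a_t=a_t(u_1,\dots,u_{t-1})$ is bounded and vanishes unless $t\le\ell$ and $1\le J_t\le\ell$. Then $\|r\|^2=E\sum_t|a_t|^2$.

Elementary responses are dense among centered square-integrable responses. To see this, write $r$ as the $L^2$ sum of its martingale differences
$$\delta_t(u_1,\dots,u_{t-1};u_t)=E[r|u_1,\dots,u_t]-E[r|u_1,\dots,u_{t-1}],\tag6$$
which vanish when $J_t=0$. Expand each in the cosine basis in $u_t$, and truncate.

Both claimed limiting variances are continuous in $r$. By Theorem 3.2 of Billingsley (1999), each CLT thus follows from its elementary case together with a bound on the scaled error that tends to zero with $\|r\|$. Lemma 2(a) and inequality (4) will supply these bounds.

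### A.2 The Joint Law, and Necessity in Proposition 1

Let $Q$ denote the law of the sequential experiment, with completed records $\omega_1,\dots,\omega_M$. Write $\langle f\rangle=M^{-1}\sum_{i\le M}f(\omega_i)$, with value zero if $M=0$. Note that $M\le\sum_jk_j=O(n)$.

A *collision* is a pair of numbers, both read from the same stream $j$, that lie in the same $k_j$-stratum. After $s$ reads from stream $j$, its next entry has conditional density $k_j/(k_j-s)$ on the unused strata. Hence, on $\{M\ge i\}$, the records $(\omega_1,\dots,\omega_i)$ have density
$$L(\omega_1,\dots,\omega_i)=\prod_j\frac{k_j^{\nu_j}}{(k_j)_{\nu_j}}\tag7$$
with respect to $P^{\otimes i}$ if they contain no collision, and density zero otherwise. Here $\nu_j=\sum_{l\le i}N_j(\omega_l)$ and $(k)_\nu=k(k-1)\cdots(k-\nu+1)$.

This density is symmetric, and the probability that the next replication fails depends only on the sets of used strata. Therefore *the completed records are exchangeable given $M$*.

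Clearly (b) implies (c) in Proposition 1. To prove that (c) implies (a), put all the experiments on one probability space and define
$$\Delta_nY=\sqrt n(\langle Y\rangle-E[Y]).$$
For fixed $n$ the densities (7) are bounded. So $\Delta_n$ is a continuous linear map from $L^2(P)$ to the space of random variables with convergence in probability. Under (c), Result 3 shows that $\Delta_nY_n\to0$ in probability whenever $\|Y_n\|\to0$.

Suppose that $E[N_j^2]=\infty$ for some $j$. Let $F_n$ be the set of records containing a collision in stream $j$. Splitting according to the time of the first such collision gives
$$k_jP(F_n)=E\sum_t1\{J_t=j,\text{ no collision in stream $j$ before }t\}\ \#\{t'<t:J_{t'}=j\}.$$
The $u_t$ are almost surely distinct, so Fatou's lemma gives
$$\liminf_n k_jP(F_n)\ge E[N_j(N_j-1)/2]=\infty .$$
Put $Y_n=1_{F_n}/(\sqrt n\,P(F_n))$. Then $\|Y_n\|^2=1/(nP(F_n))\to0$. But no completed record lies in $F_n$, so $\Delta_nY_n=-1$. This contradiction proves (a).

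### A.3 A Uniform Bound for the Sequential Scheme

In this subsection and the next, $E[\tau^2]<\infty$ and $n$ is large. In this subsection, $c$ denotes constants depending only on the reading rule and the $\alpha_j$.

Let $b=b_n\to\infty$ be integers with $b=o(\sqrt n)$. The *truncated experiment* uses the rule that is forced to stop after $b$ reads. Its counts satisfy $N_j'\le\min(N_j,b)$, and it always has $M\ge2$. Formula (7) and exchangeability apply to it as well.

**LEMMA 1.** *In the truncated experiment, the following hold for functions $f$ of the truncated record.*

*(a) $E_Q\langle f\rangle\le2E[f]$ if $f\ge0$.*

*(b) $E_Q[\langle f\rangle^2]\le2(Ef)^2+c\|f\|^2/n+2E_Q[\langle f^2\rangle/M]$ if $\|f\|<\infty$.*

*(c) $E_Q[(n/M)^2;\,M\le(1-\varepsilon)n]=O(1/n)$ for each $\varepsilon\in(0,1)$.*

*Proof.* For $\nu\le k/2$ we have $1\le k^\nu/(k)_\nu\le e^{\nu^2/k}$. So a single collision-free record satisfies
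$$1\le L(\omega)\le1+c\min(\tau,b)^2/n\le2.$$
By exchangeability, $E_Q\langle f\rangle=E[fL]$, which gives (a). Since $E[L]=1$, we also have $E(L-1)^2=E[L(L-1)]\le c/n$. Therefore
$$(E[fL])^2\le2(Ef)^2+c\|f\|^2/n.\tag8$$

Next consider two records $\omega,\tilde\omega$. If they share a stratum of some stream, then $L(\omega,\tilde\omega)=0$. Otherwise
$$L(\omega,\tilde\omega)=L(\omega)L(\tilde\omega)\prod_j\prod_{s=0}^{\tilde N_j'-1}\Big(1+\frac{N_j'}{k_j-N_j'-s}\Big),$$
and the double product lies in $[1,1+c\tau\tilde\tau/n]$ because $b^2=o(n)$. Let $N_{jx}$ count the reads from stream $j$ that fall in stratum $x$. In all cases,
$$|L(\omega,\tilde\omega)-L(\omega)L(\tilde\omega)|\le c\tau\tilde\tau/n+4\sum_{j,x}N_{jx}\tilde N_{jx}.$$
It follows that
$$E_Q[f(\omega_1)f(\omega_2)]\le(E[fL])^2+\frac cn(E[|f|\tau])^2+4\sum_{j,x}(E[|f|N_{jx}])^2.\tag9$$

The middle term is at most $c\|f\|^2/n$. For the last term, fix $j$ and a unit vector $(z_x)$. Let $\psi$ equal $z_x$ on stratum $x$, so that $\int\psi^2=1/k_j$. Then
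$$\sum_xz_xN_{jx}=S_j\big(\psi-\textstyle\int\psi\big)+N_j\int\psi .$$
By (2), the squared norm of this response is at most $2(m_j+E[N_j^2])/k_j\le c/n$. Applying Cauchy–Schwarz and maximizing over $(z_x)$ gives
$$\sum_x(E[|f|N_{jx}])^2\le c\|f\|^2/n.$$

Finally, exchangeability gives
$$E_Q[f(\omega_1)f(\omega_2)]=E_Q\frac{M\langle f\rangle^2-\langle f^2\rangle}{M-1}\ge E_Q[\langle f\rangle^2]-2E_Q\frac{\langle f^2\rangle}M .$$
With (8) and (9), this proves (b).

For (c), put $f_j=N_j'-E[N_j']$, and let $e_n$ be the expectation to be bounded. The stream $j$ that is found exhausted has supplied at least $k_j-b$ numbers to completed replications. On $\{M\le(1-\varepsilon)n\}$, it therefore satisfies
$$M\langle f_j\rangle\ge k_j-b-(1-\varepsilon)nm_j\ge\varepsilon nm_j/2 .$$
Hence $\sum_jE_Q[\langle f_j\rangle^2]\ge c_\varepsilon e_n$ for some $c_\varepsilon>0$.

On the other hand, $\langle f_j^2\rangle\le bk_j/M+m_j^2\le cbn/M$ always. Use this bound on $\{M\le(1-\varepsilon)n\}$ and use (a) on the complement. The result is
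$$E_Q[\langle f_j^2\rangle/M]\le c(b/n)e_n+O(1/n).$$
Now (b) gives $c_\varepsilon e_n\le c(b/n)e_n+O(1/n)$. Since $e_n$ is finite and $b/n\to0$, (c) follows. ■

**LEMMA 2.** *In the original experiment, the following hold.*

*(a) For centered square-integrable $r$ and $\varepsilon>0$,*
$$\limsup_nQ(\sqrt n|\langle r\rangle|>\varepsilon)\le c\|r\|^2/\varepsilon^2 .$$

*(b) $M/n\to1$ in probability. The largest number of reads by any replication, including the unfinished one, is $o_Q(\sqrt n)$.*

*(c) For square-integrable $f$,*
$$\max_{i\le M}\Big|\sum_{l\le i}(f(\omega_l)-Ef)\Big|=o_Q(n).$$

*Proof.* Since $\tau$ and $r$ are square-integrable, we can choose $b\to\infty$ with $b=o(\sqrt n)$ such that $G=\{\tau\le b,\ |r|\le b\}$ satisfies $nP(G^c)\to0$. The event $G$ is determined by the truncated record.

Run both experiments on the same streams. By Lemma 1(a), the expected number of completed truncated records outside $G$ is $O(nP(G^c))\to0$. If there are none, the two experiments complete the same records and then fail at the same request. So they coincide with probability tending to one, and on that event $\langle r\rangle=\langle f\rangle$ for $f=r1_G$.

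We have $|Ef|\le\|r\|P(G^c)^{1/2}=o(n^{-1/2})$. In the truncated experiment, parts (a) and (c) of Lemma 1 give
$$E_Q[\langle f^2\rangle/M]\le4\|r\|^2/n+b^2E_Q[1/M;\,M\le n/2]=4\|r\|^2/n+O(b^2/n^2).$$
The last term is $o(1/n)$. Lemma 1(b) and Markov's inequality now prove (a).

The coupling and Lemma 1(c) give the bound on the number of reads and show that $Q(M\le(1-\varepsilon)n)\to0$. For the upper bound on $M$, take $j$ with $\alpha_j=1$. Then $M\langle N_j\rangle\le k_j$, while $\langle N_j\rangle\to m_j$ in probability by (a). This proves (b).

For (c), condition on the unordered completed records, and put $s_i=\sum_{l\le i}(f(\omega_l)-\langle f\rangle)$. The records appear in uniformly random order. So $s_i/(M-i)$ is a martingale for $i<M$, and the conditional second moment of $s_i$ is at most $i\langle f^2\rangle$ (compare Serfling 1974).

Apply Doob's inequality up to time $\lfloor M/2\rfloor$, once in each direction. It bounds the conditional mean of $\max_is_i^2$ by $16M\langle f^2\rangle$. The coupling and Lemma 1(a) give $\langle f^2\rangle=O_Q(1)$, and part (a) gives $\langle f\rangle\to Ef$ in probability. Hence (c) holds. ■

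### A.4 Sufficiency in Proposition 1

Let $r$ be elementary, as in (5). Constants may now depend on $r$. Put
$$\bar a_j=m_j^{-1}E\sum_t1\{J_t=j\}a_t,\qquad v_j=E\sum_t1\{J_t=j\}|a_t-\bar a_j|^2 .$$
By (2), $\Pi_jr=S_j(\bar a_j\cdot\varphi)$. Thus $\|\Pi_jr\|^2=m_j|\bar a_j|^2$, and
$$\sum_jv_j=\|r\|^2-\sum_j\|\Pi_jr\|^2.$$

**Step 1: centering the coefficients.** After the experiment stops, reveal the unread entries in a fixed order. Let $a_{j,s}$ be the coefficient that (5) applies to $U_j^{(s)}$, and let it be zero for entries not read in the experiment. Each $a_{j,s}$ is known before $U_j^{(s)}$ is revealed. The unfinished replication contributes at most $\ell$ bounded terms, so
$$\sum_{i\le M}r(\omega_i)=\sum_{j,s}a_{j,s}\cdot\varphi(U_j^{(s)})+O(1).\tag{10}$$

Put $l_j=\lfloor\alpha_jk_j\rfloor$ and $\tilde a_{j,s}=a_{j,s}-\bar a_j1\{s\le l_j\}$. By Lemma 2, the experiment reads $l_j+o_Q(n)$ entries of stream $j$. Apply Lemma 2(c) to the responses $\sum_t1\{J_t=j\}(a_t-\bar a_j)$ and $\sum_t1\{J_t=j\}|a_t-\bar a_j|^2$, and use Lemma 2(b) for portions of single replications. We obtain
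$$\max_s\Big|\sum_{s'\le s}\tilde a_{j,s'}\Big|=o_Q(n),\qquad \frac1n\sum_s|\tilde a_{j,s}|^2\to v_j\ \text{ in probability}.\tag{11}$$

**Step 2: the unread strata.** Fix $j$ and drop it from the notation. For $0\le s<k$, let $w_s$ be the mean of $\varphi$ over the strata not used by $U^{(1)},\dots,U^{(s)}$. Then $w_0=0$, and the vectors
$$\xi_s=\varphi(U^{(s)})-w_{s-1}$$
are bounded martingale differences in the overall order of revelation.

Let $\bar\varphi_s$ be the mean of $\varphi$ over the stratum containing $U^{(s)}$. It differs from $\varphi(U^{(s)})$ by $O(1/k)$. For $1\le s<k$,
$$(k-s)(w_s-w_{s-1})=-(\bar\varphi_s-w_{s-1}).\tag{12}$$
So $(w_s)$ is a martingale in the filtration of its own stream, with increments $O(1/(k-s))$. For $s'\le s$, it follows that
$$E_Q|w_s-w_{s'}|^2\le c\,\frac{s-s'}{(k-s)(k-s')},\qquad E_Q|w_s|^2\le\frac c{k-s}.\tag{13}$$

**Step 3: the drift is negligible.** We claim that
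$$\sum_{s=0}^{k-1}\tilde a_{s+1}\cdot w_s=o_Q(\sqrt n).\tag{14}$$
Fix an integer $B$. Let $s'$ be the largest of the points $\lfloor gk/B\rfloor$, $0\le g<B$, that does not exceed $s$. At each of these $B$ points, $w=O_Q(n^{-1/2})$ by (13). So (11) gives $\sum_s\tilde a_{s+1}\cdot w_{s'}=o_Q(\sqrt n)$.

Also $(s-s')/(k-s')\le\min\{1,\,2k/(B(k-s))\}$. Since $x^{1/2}\le x^{1/4}$ on $[0,1]$, (13) gives
$$\sum_sE_Q|w_s-w_{s'}|\le c\,(k/B)^{1/4}\sum_s(k-s)^{-3/4}\le cB^{-1/4}\sqrt n .$$
The coefficients are bounded, so letting $B\to\infty$ proves (14).

**Step 4: the martingale limit.** If $l<k$, then $\sum_{s\le l}\bar\varphi_s=-(k-l)w_l$. By (12),
$$\sum_{s\le l}\varphi(U^{(s)})=\sum_s\gamma_s\xi_s+O(1),\qquad \gamma_s=\frac{k-l}{k-s}\ \ (s\le l),\qquad\gamma_s=0\ \ (s>l).$$
If $l=k$, the same formula holds with $\gamma\equiv0$, because $\sum_{s\le k}\bar\varphi_s=0$. Combining this with (10) and (14), we get
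$$\sum_{i\le M}r(\omega_i)=\sum_{j,s}(\tilde a_{j,s}+\gamma_{j,s}\bar a_j)\cdot\xi_{j,s}+o_Q(\sqrt n).$$

Apply (13) both to $\varphi$ and to the entries of $\varphi\varphi^{\mathsf T}-I$. The conditional covariance matrix of $\xi_{j,s}$ then differs from $I$ by $O((k_j-s+1)^{-1/2})$ in expected norm. These errors sum to $O(\sqrt n)$.

Each sequence $\gamma_{j,\cdot}$ lies in $[0,1]$ and has total variation at most 2. Summation by parts and (11) give $\sum_s\gamma_{j,s}\tilde a_{j,s}=o_Q(n)$. A Riemann sum gives $n^{-1}\sum_s\gamma_{j,s}^2\to m_j(1-\alpha_j)$. The total conditional variance, divided by $n$, therefore converges in probability to
$$\sum_j\big[v_j+(1-\alpha_j)m_j|\bar a_j|^2\big]=\|r\|^2-\sum_j\alpha_j\|\Pi_jr\|^2 .$$
Result 2 and $M/n\to1$ give the CLT for elementary $r$. Lemma 2(a) and Section A.1 extend it to all square-integrable responses. This completes the proof of Proposition 1. ■

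### A.5 Proof of Proposition 2

Given the earlier stages, each active replication receives a uniform number. So every record has law $P$, and the estimator is unbiased.

**The variance bound.** Expand each $r(\omega_i)$ by (6). The totals for different stages are martingale differences, and the groups within a stage are conditionally independent.

Consider a group of size $K$. Given the earlier stages, its total is $\sum_{i=1}^K\psi_i(U^{(i)})$ for known functions $\psi_i$ with $\int\psi_i=0$. Let $\bar\psi_i$ be the step function of stratum means of $\psi_i$. As in the calculations of Stein (1987) and Owen (1997), the covariance of terms $i\ne i'$ is $-(K-1)^{-1}\int\bar\psi_i\bar\psi_{i'}$. For $K\ge2$, the conditional variance is thus
$$\sum_i\int\psi_i^2+\frac1{K-1}\Big(\sum_i\int\bar\psi_i^2-\int\Big(\sum_i\bar\psi_i\Big)^2\Big)\le2\sum_i\int\psi_i^2 .$$
The bound also holds for $K=1$. Summing over groups and stages and taking expectations gives $2n\sum_t\|\delta_t\|^2=2n\|r\|^2$. This proves (4).

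**The limit.** Let $r$ be elementary. Only finitely many groups $(t,j)$ contribute, and we may ignore those with $P(J_t=j)=0$. Put
$$v_{t,j}=E\big[1\{J_t=j\}\,|a_t-E(a_t|J_t=j)|^2\big],$$
so that $\sum_{t,j}v_{t,j}=\|r-\Pi^*r\|^2$.

Fix one group, with size $K$, coefficients $a^{(1)},\dots,a^{(K)}$, and coefficient average $\hat a$. Apply (4) to the bounded responses $1\{J_t=j\}$, $1\{J_t=j\}a_t$, and $1\{J_t=j\}|a_t|^2$. This gives, in probability,
$$K/n\to P(J_t=j),\qquad n^{-1}\sum_i|a^{(i)}-\hat a|^2\to v_{t,j}.$$

Let $\varphi_x$ be the mean of $\varphi$ on the $x$th $K$-stratum. Then $\sum_x\varphi_x=0$ and $K^{-1}\sum_x\varphi_x\varphi_x^{\mathsf T}=I+O(1/K)$. Since $\varphi$ is Lipschitz, the group total is
$$\Lambda=\sum_i(a^{(i)}-\hat a)\cdot\varphi_{\pi(i)}+O(1),$$
where $\pi$ is the permutation of the group's Latin column.

Order the groups by stage and then by stream. By Result 1, the conditional variance of $\Lambda/\sqrt n$ given the earlier groups tends to $v_{t,j}$ in probability. Its conditional characteristic function at $\lambda$ tends in probability to $\exp(-\lambda^2v_{t,j}/2)$. Here we apply Result 1 along almost surely convergent subsequences, or use Chebyshev's inequality if $v_{t,j}=0$.

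Successive conditioning over the finitely many groups gives the CLT for elementary $r$. The conditional variances of $\Lambda/\sqrt n$ are uniformly bounded, so $n$ times the variance of the estimator converges to the same limit $\sum_{t,j}v_{t,j}$. Inequality (4) and density extend both conclusions to every square-integrable response. ■
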